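\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}

\title{Learnability from Survey Samples:\\ Block Designs Are the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for classifiers trained on survey data usually rest on a property of the whole sampling scheme, such as negative association. In practice, a survey is described by its inclusion probabilities of first and second order. We determine which classes of classifiers can be learnt from this information. Finite VC dimension is not enough. The answer is given by a combinatorial quantity $\alpha_2\in[0,1]$: the largest proportion of the pairs of a population that can be covered by long blocks, meeting pairwise in at most one unit, each of which lies in a small decision region. For every class, we prove that the worst-case mean square of the uniform deviation of the Horvitz-Thompson risk converges exactly to $\alpha_2$ as the sample size grows. If $\alpha_2=0$, Horvitz-Thompson risk minimization is consistent, uniformly over populations of any size. If $\alpha_2>0$, no rule that selects a member of the class is consistent, even for schemes with the same first and second order inclusion probabilities as simple random sampling. If the class is moreover closed under negation, no rule of any kind is consistent, even without noise. A parallel characterization holds for bounds on the inclusion probabilities of any order $k$. Examples show that the criterion is strictly weaker than uniform bracketing.
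\end{abstract}

\section{Introduction}

When training data come from a survey, the natural substitute for the empirical risk weights each observation by the inverse of its inclusion probability \cite{HT}. Cl\'emen\c{c}on, Bertail and Papa \cite{CBP} studied the minimizers of this \textit{Horvitz-Thompson risk} (HT risk) over a class of VC dimension $V$. For a rejective sample of size $n$ in a population of size $N$, they obtained an excess risk of order $(\kappa_NV\log N/n)^{1/2}$, where $\kappa_N$ measures the imbalance of the weights. Their proof uses negative association, and it extends to schemes close to a rejective one in total variation. Both properties concern the joint law of all $N$ inclusion indicators, which the user of a survey seldom knows. The classical theory of estimation asks for much less, since the accuracy of a single HT estimate depends only on the inclusion probabilities of units and of pairs. One would like to know when the same information is enough for learning.

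Earlier work gives sufficient conditions. Limit theorems for the distribution function are proved in \cite{BLR} under assumptions on the inclusion probabilities up to order four. General function classes are treated in \cite{HW}; as shown in \cite{Po}, these results need an additional hypothesis, such as subgaussianity of the vector of weights. Under a \textit{fixed} distribution, a VC class has finite bracketing numbers, so that pointwise convergence implies uniform convergence \cite{AN,vH}. For geometric classes the bracketing numbers are bounded independently of the distribution \cite{BKMS,DGM}, but this is not true of all VC classes. Samples with limited independence have also been studied in computer science: see \cite{GR} for range spaces, with bounds that depend on $N$, and \cite{Na} for initial segments. To our knowledge, no necessary and sufficient condition on the class has been given.

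This paper provides one. It has long been known that a random block of a balanced incomplete block design has the same first and second order inclusion probabilities as a simple random sample \cite{Ch}. If the blocks are decision regions of the class, the whole sample falls in a region of negligible mass and the HT risk is misleading. We show that, in a weakened form, this is the \textit{only} way in which learning can fail. The density of the partial designs that fit in small decision regions gives the exact limit of the worst-case mean square deviation (Theorem \ref{thm:limit}). Its vanishing is equivalent to learnability, and the same holds at every order of inclusion probabilities (Theorem \ref{thm:equiv}). The proof has two main steps. An arbitrary deviation is localized until it becomes a partial design. Conversely, a partial design of nearly maximal density is shown to be evenly spread, which allows us to complete it into a scheme with exactly prescribed second order inclusion probabilities.

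Section \ref{sec:back} sets out the framework and defines the design density. The results are stated in section \ref{sec:main} and applied to three families of classifiers in section \ref{sec:ex}. The proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:back}

We write $\#A$ for the cardinality of a set, $(r)_k=r(r-1)\cdots(r-k+1)$, and $\|T\|_p=(\E|T|^p)^{1/p}$.

\subsection{Binary Classification in a Finite Population}

Let $\G$ be a nonempty class of classifiers $g:\X\to\{-1,+1\}$. It is \textit{symmetric} if $-g\in\G$ whenever $g\in\G$. A \textit{region} is a set of the form $\{g=+1\}$ or $\{g=-1\}$ with $g\in\G$.

A \textit{population} is a list of pairs $(x_i,y_i)\in\X\times\{-1,+1\}$ indexed by the units $i\in\I_N=\{1,\ldots,N\}$. Repetitions are allowed. With $\mu$ the uniform distribution on $\I_N$, the risk of a classifier is
\[
\widehat L_N(g)=\mu\{i:\ g(x_i)\neq y_i\},
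\]
and its \textit{excess risk} is $\widehat L_N(g)-\min_{\G}\widehat L_N$. The population is \textit{noise-free} if this minimum is zero.

\subsection{Sampling Schemes and Horvitz-Thompson Estimation}

A sampling scheme is the law of a random subset $S$ of $\I_N$. As in \cite{CBP}, it may depend on the population. Its inclusion probabilities are $\pi_A=\mathbb P\{A\subset S\}$, written $\pi_i$ and $\pi_{i,j}$ for units and pairs. All $\pi_i$ are assumed positive.

\medskip\noindent{\bf Horvitz-Thompson risk.} The HT estimate of $\mu(A)$, the HT risk and its uniform deviation are
\[
\bar\mu(A)=\sum_{i\in A\cap S}\frac1{N\pi_i},\qquad
\bar L(g)=\bar\mu\{i:\ g(x_i)\neq y_i\},\qquad
\Delta=\sup_{g\in\G}|\bar L(g)-\widehat L_N(g)|.
\]
Any minimizer of $\bar L$ over $\G$ has excess risk at most $2\Delta$.

More generally, a \textit{learning rule} receives $N$ and the unordered list of the triples $(x_i,y_i,\pi_i)$, $i\in S$, and returns a classifier, possibly at random. It is told neither the scheme nor the features of the unsampled units. It is \textit{proper} if its output belongs to $\G$.

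\medskip\noindent{\bf Conditions of order $k$.} For $k\geq2$, $K\geq1$ and $\omega\in(0,1]$, let $\R_k(K,\omega)$ be the set of schemes such that
\begin{itemize}
\item[(A1)] $\pi_A\leq K\prod_{i\in A}\pi_i$ whenever $\#A\leq k$;
\item[(A2)] $1/(N\pi_i)\leq\omega$ for all $i$, and $\operatorname{Var}\bar\mu(A)\leq\omega$ for all $A\subset\I_N$.
\end{itemize}
Condition (A2) says that every single proportion is well estimated. In the notation of \cite{CBP}, $\max_i1/(N\pi_i)=\kappa_N/n$. The Sen-Yates-Grundy condition $\pi_{i,j}\leq\pi_i\pi_j$ gives $\operatorname{Var}\bar\mu(A)\leq\kappa_N/n$, so every scheme that satisfies it belongs to $\R_2(1,\omega)$ for $\omega\geq\kappa_N/n$. The usual second order assumptions of survey asymptotics, (C1) and (C2) in \cite{BLR}, imply (A1) and (A2) with $k=2$, $K=1+O(1/n)$ and $\omega=O(1/n)$.

A scheme of fixed size $n$ is called \textit{SWOR-like} if it agrees with simple random sampling without replacement (SWOR) up to order two:
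\[
\pi_i=\frac nN,\qquad \pi_{i,j}=\frac{n(n-1)}{N(N-1)}\quad(i\neq j).
\]
Such a scheme lies in $\R_2(1,1/n)$. It gives the HT estimator of every mean exactly the same variance as SWOR. The lower bounds of section \ref{sec:main} use only SWOR-like schemes.

\subsection{Thin Blocks and Design Density}

Let $B\subset C\subset\I_N$. We say that $B$ is \textit{$r$-thin in $C$} if some region contains $x_i$ for all $i\in B$, and contains $x_i$ for at most $\#C/r$ units $i$ of $C$. Labels play no role here.

\begin{definition}
Let $r>k\geq2$. A $(k,r)$-packing of a population is a family $\F$ of subsets of $\I_N$, called blocks, such that each block has $r$ units and is $r$-thin in $\I_N$, and any $k$ distinct units lie together in at most one block. Its density is $\#\F\,(r)_k/N^k$. Let $\alpha_{k,r}(\G)$ be the supremum of these densities over all populations. The design density of order $k$ of $\G$ is
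\[
\alpha_k(\G)=\inf_{r>k}\alpha_{k,r}(\G)\in[0,1].
\]
\end{definition}

The density of a packing is the probability that $k$ independent uniform units are distinct and lie in a common block. For lines in the real plane, the argument behind Beck's theorem \cite{Be} shows that, for large $r$, few pairs among $N$ points lie on lines containing between $r$ and $N/r$ of them. The condition $\alpha_2(\G)=0$ is an abstract form of this property.

If $\G$ has infinite VC dimension, then $\alpha_k(\G)=1$ for every $k$. Indeed, in a shattered population of size $N\geq r^2$ every $r$-set is $r$-thin, and R\"odl's theorem \cite{Ro} provides packings whose density tends to $1$ as $N\to\infty$.

\section{Main Results}\label{sec:main}

We start with the HT risk under second order conditions, where the worst case can be computed exactly in the limit. Arbitrary learning rules and higher orders are considered next.

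\subsection{The Horvitz-Thompson Risk under Second Order Conditions}

Let $D_n(\G)$ be the supremum of $\E[\Delta^2]$ over all populations and all SWOR-like schemes of size $n$. Let $D(\G,\omega)$ be the supremum over all populations and all schemes in $\R_2(1,\omega)$.

\begin{theorem}\label{thm:limit}
For every class $\G$ and every $n\geq2$, we have $D_n(\G)\geq\alpha_2(\G)$. Moreover,
\[
\lim_{n\to\infty}D_n(\G)=\lim_{\omega\to0}D(\G,\omega)=\alpha_2(\G).
\]
\end{theorem}

The upper bound comes from the following inequality, which holds at every order and does not involve $N$.

\begin{proposition}\label{prop:rate}
Suppose that $\G$ has VC dimension at most $V$, with $1\leq V<\infty$. There are constants $C_V,\gamma_V>0$, depending on $V$ only, such that for every population, every scheme in $\R_k(K,\omega)$ and every $r>k$,
\[
\|\Delta\|_2\leq\big(K\alpha_{k,r}(\G)\big)^{1/k}+C_V\,r^2\,\omega^{\gamma_V}.
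\]
\end{proposition}

In particular, a polynomial decay of $\alpha_{k,r}(\G)$ in $r$ gives a polynomial learning rate. We do not claim that the exponent is sharp.

\begin{remark}{\sc (Superpopulation model)}
Suppose, as in \cite{CBP}, that the population is an i.i.d.\ sample from a distribution with risk $L$, and that the scheme lies in $\R_k(K,\omega)$ conditionally on the population. Under the usual measurability conditions, an HT risk minimizer $\bar g$ satisfies $\E L(\bar g)-\inf_\G L\leq2\E\Delta+C\sqrt{V/N}$ with $C$ universal, and Proposition \ref{prop:rate} bounds the first term.
\end{remark}

\subsection{Extension to Arbitrary Learning Rules and Higher Orders}

A failure of uniform convergence might be a defect of the HT risk that another method could avoid. The next theorem rules this out.

\begin{theorem}\label{thm:equiv}
For every class $\G$ and every $k\geq2$, the following assertions are equivalent.
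\begin{itemize}
\item[(i)] $\alpha_k(\G)=0$.
\item[(ii)] For every $K$, $\E[\Delta^2]\to0$ as $\omega\to0$, uniformly over all populations and all schemes in $\R_k(K,\omega)$.
\item[(iii)] For every $K$, the expected excess risk of HT risk minimizers tends to $0$ in the same uniform sense.
\item[(iv)] For every $K$, some proper rule has an expected excess risk that tends to $0$ as $n\to\infty$, uniformly over all populations and all SWOR-like schemes of size $n$ in $\R_k(K,1/n)$.
\end{itemize}
If $\G$ is symmetric, they are also equivalent to:
\begin{itemize}
\item[(v)] For every $K$, some rule, proper or not, has the property in (iv) on noise-free populations.
\end{itemize}
Furthermore, if $\G$ is symmetric and $n\geq2$, the worst-case expected risk of any rule, over noise-free populations and SWOR-like schemes of size $n$, is at least $\alpha_2(\G)/4$.
\end{theorem}

For $k=2$, the parameter $K$ plays no role in (iv) and (v). Thus, if a symmetric class can be learnt by any method, from noise-free data and under the narrowest second order assumption, then HT risk minimization learns it from noisy data, with unequal weights, under (A1) and (A2).

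\begin{remark}{\sc (The order needed by a class)}
The sets $\R_k(K,\omega)$ decrease with $k$. Hence the least $k\geq2$ with $\alpha_k(\G)=0$ is the lowest order at which (A1) and (A2) guarantee learning. It is finite exactly for VC classes. Indeed, by the fractional Helly theorem of \cite{Ma}, if $k>V$ and a fixed fraction of the $k$-tuples of units lie in a common member of some family of regions, then one member contains a fixed fraction of the units. This forces $\alpha_k(\G)=0$. Section \ref{sec:ex} shows that the order is not a function of the VC dimension.
\end{remark}

\begin{remark}{\sc (Pairwise independent examples)}
By Lemma \ref{lem:plan} below, SWOR-like schemes reproduce, up to an arbitrarily small error, any pairwise independent sample from a distribution with finite support and rational weights. Our lower bounds are first proved for such samples. The case $k=2$ therefore also characterizes distribution-free learning from them.
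\end{remark}

\begin{remark}{\sc (Symmetry is needed in (v))}
Let $\G$ consist of the classifiers equal to $+1$ exactly on a line of the plane over $\overline{\mathbb F}_p$. Then $\alpha_2(\G)=1$, as in section \ref{sec:ex}. Yet the affine hull of the positive examples is consistent on noise-free populations. If the target line has mass at least $\varepsilon$ outside its heaviest point, its points split into two groups of mass at least $\varepsilon/2$. By (A2), both groups are sampled, and the line is found, except with probability $8\omega/\varepsilon^2$. Otherwise the risk is at most $2\varepsilon$, unless a point of mass at least $\varepsilon$ is missed, which has probability at most $\omega/\varepsilon^2$.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

A family of sets is identified here with the symmetric class whose regions are these sets and their complements.

\medskip\noindent{\bf Real geometric classes.} Say that a family has \textit{uniform brackets} if, for every $\varepsilon>0$, there is an $M$ such that every population admits $M$ pairs of sets $l\subset u$ with $\mu(u\setminus l)\leq\varepsilon$, the trace of each member lying between the two sets of some pair. Condition (A2) alone then gives $\|\Delta\|_2\leq\varepsilon+2M\sqrt\omega$, so $\alpha_2=0$ by Theorem \ref{thm:limit}. Half-spaces of $\mathbb R^d$ have uniform brackets \cite{BKMS,DGM}. The property passes to Boolean combinations of a bounded number of sets. This covers decision trees of bounded size, and also lines in $\mathbb C^2$.

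\medskip\noindent{\bf Polynomials in positive characteristic.} Let $s\geq2$, and consider the graphs of the polynomials of degree less than $s$ in $\overline{\mathbb F}_p^{\,2}$. Related families are used for statistical query lower bounds in \cite{FG}. We claim that
\[
\alpha_s=1,\qquad\alpha_{s+1}=0.
\]
For the first equality, take the population $\mathbb F_q^2$ with $q\geq r$ a power of $p$. Apply Lemma \ref{lem:thin} below, with $K=1$, to the uniform measure on the graph of a uniformly chosen polynomial over $\mathbb F_q$. This gives $1\leq\alpha_{s,r}^{1/s}+r^2/q$, and we let $q\to\infty$.

For the second, draw $s+1$ independent units from any population, and suppose that they lie in a graph of mass at most $1/r$. Either two of the first $s$ units carry the same point, of mass at most $1/r$, or these units determine the graph and the last unit falls in it. The total probability is at most $(s^2+1)/r$. Next, two graphs share fewer than $s$ points, so any intersection of graphs is the intersection of at most $s+1$ of them. The union of all complements of mass at most $1/r$ therefore has mass at most $(s+1)/r$. Hence $\alpha_{s+1,r}\leq(s^2+s+2)/r$.

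All orders thus occur. Moreover, lines over $\mathbb C$ can be learnt from second order information, whereas lines over $\overline{\mathbb F}_p$ cannot, although both families of sets have VC dimension $2$. For the latter, every rule has worst-case risk at least $1/4$, at any sample size.

\medskip\noindent{\bf A learnable class without uniform brackets.} Let $\X$ be the disjoint union of generalized quadrangles of order $(q,q)$, one for each prime $q$, and consider the family of their lines \cite{PT}. Two lines share at most one point, and a point outside a line is collinear with at most one of its points. We show that $\alpha_2=0$.

Take a $(2,r)$-packing. As above, the blocks in complements of mass at most $1/r$ contribute at most $3/r$ to its density. Let $\F$ be the family of the remaining blocks and $d$ its density. Let $\deg(i)$ be the number of other units sharing a block of $\F$ with $i$, and let $m_B$ be the largest number of units of $B$ that carry the same point. At most $N/r$ units lie on the line of $B$, and any other unit shares a block with at most $m_B$ units of $B$. Therefore
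\[
\frac{d^2N^3}{r-1}\leq\sum_i\frac{\deg(i)^2}{r-1}=\sum_{B\in\F}\sum_{i\in B}\deg(i)\leq N\sum_{B\in\F}(1+m_B).
\]
Counting the covered pairs of units that carry the same point gives $\sum_B(m_B-1)^2\leq N^2/r$. Since $\#\F\leq N^2/(r(r-1))$, the Cauchy-Schwarz inequality yields $d^2\leq3/\sqrt r$. So $\alpha_2=0$, and the class is learnt at a polynomial rate under (A1) and (A2) with $k=2$.

Now take one quadrangle as the population, with all labels $+1$, and sample a uniformly chosen line. Here $n=q+1$ and $N=(q+1)(q^2+1)$. The second singular value of the incidence matrix is $\sqrt{2q}$, so (A2) holds with $\omega=1/n$. Yet $\Delta\geq1-n/N$. Hence the class has no uniform brackets, and (A1) cannot be dropped from Theorem \ref{thm:equiv}: for learning, joint inclusion probabilities carry information that variance bounds do not.

\section{Conclusion}

Under independent sampling, shattered sets are the only obstruction to learning. When a survey is known only through its inclusion probabilities up to a given order, dense partial designs with long thin blocks play that role, and HT risk minimization succeeds whenever any proper rule does. Three questions are left open: the sharp rates when $\alpha_k=0$, improper learning of classes that are not symmetric, and the right criterion when the inclusion probabilities of order $k\geq3$ are prescribed exactly instead of being bounded.

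\section*{Appendix}

We use the following known results.
\begin{itemize}
\item[(T1)] \textit{Fractional matchings} \cite{Ka}. For every $u$ and $\varepsilon>0$ there is a $\beta>0$ with the following property. Let the edges of a $u$-uniform hypergraph carry nonnegative weights, with total at most $1$ at each vertex and at most $\beta$ at each pair of vertices. Then some matching has size at least $1-\varepsilon$ times the total weight.
\item[(T2)] \textit{VC classes.} Let $\G$ have VC dimension at most $V$. Under any distribution, it has an $\eta$-cover for the disagreement distance made of at most $e(V+1)(2e/\eta)^V$ of its members \cite{Ha}. Any $J$ members cut $\X$ into at most $(J+1)^{2^{V+1}}$ cells \cite{As}. The expected uniform deviation of the frequencies of its regions in an i.i.d.\ sample of size $L$ is at most $C\sqrt{V/L}$ \cite{BBL}.
\item[(T3)] \textit{Counting lemma} \cite[Lemma 10.23]{Lo}. Consider a sequence of uniformly bounded symmetric kernels $W\geq0$ on probability spaces, with $\sup_{A,A'}|\int_{A\times A'}(W-1)|\to0$. Then $\int\prod_{\{s,t\}\in E}W(u_s,u_t)\to1$ for every fixed simple graph with edge set $E$.
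\end{itemize}
The order $k$ is fixed throughout, and $\G$ is omitted from the notation $\alpha_{k,r}$.

\subsection*{A moment inequality for random measures with thin support}

The following lemma is used in both directions of the theorems.

\begin{lemma}\label{lem:thin}
Let $C\subset\I_N$ be nonempty and $r>k$. Let $\sigma$ be a random nonnegative measure on $C$, with atoms at most $\omega$, whose support is always empty or $r$-thin in $C$. Suppose that $\E\prod_{i\in A}\sigma\{i\}\leq K/N^k$ for every $k$-set $A\subset C$. Then
\[
\|\sigma(C)\|_k\leq(K\alpha_{k,r})^{1/k}\mu(C)+r^2\omega.
\]
\end{lemma}

\begin{proof}
Put $T=\sigma(C)$. Given $\sigma\neq0$, draw $r$ units independently from $\sigma/T$. For each $r$-set $B\subset C$, let
\[
t(B)=\frac{N^k}{K(r)_k}\,\E\big[T^k\,\mathbb I\{\text{the drawn units form }B\}\big].
\]
Only $r$-thin sets have positive weight. Given $\sigma$, a $k$-set $A$ is among the drawn units with probability at most $(r)_kT^{-k}\prod_{i\in A}\sigma\{i\}$. Hence $\sum_{B\supset A}t(B)\leq1$.

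Form a new population by replacing each unit of $C$ by $M$ copies. Each $B$ has $M^r$ lifts, obtained by choosing one copy of each of its units. Lifts of $r$-thin sets are $r$-thin. Give each lift the weight $t(B)M^{k-r}$. The lifts containing $k$ given units have total weight at most $1$, and those containing $k+1$ given units have total weight at most $1/M$. Apply (T1) to the hypergraph whose vertices are the $k$-sets of new units and whose edges are the collections of $k$-subsets of the lifts. As $M\to\infty$, we obtain a $(k,r)$-packing with at least $(1-o(1))M^k\sum_Bt(B)$ blocks. Therefore $(r)_k\sum_Bt(B)\leq\alpha_{k,r}(\#C)^k$, that is,
\[
\E\big[T^k\,\mathbb I\{\text{the drawn units are distinct}\}\big]\leq b^k,\qquad b=(K\alpha_{k,r})^{1/k}\mu(C).
\]
Given $\sigma$, a repetition has probability at most $r^2\omega/T$. So $\|T\|_k^k\leq b^k+r^2\omega\|T\|_k^{k-1}$. If $\|T\|_k>b$, dividing by $\|T\|_k^{k-1}$ gives the result.
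\end{proof}

\subsection*{Proof of Proposition \ref{prop:rate}}

Let $\eta\in(0,1]$, and let $g_1,\ldots,g_J$ be an $\eta$-cover of $\G$ for the population, as in (T2). Partition $\I_N$ into cells according to the value of $(y_i,g_1(x_i),\ldots,g_J(x_i))$. The number $M$ of cells is at most $c_V\eta^{-v}$, with $v=V2^{V+1}$. Put $Z=\sum_C|\bar\mu(C)-\mu(C)|$, so that $\|Z\|_2\leq M\sqrt\omega$. For each cell $C$, let $T_C$ be the largest $\bar\mu$-mass of a set that is $r$-thin in $C$, or $0$ if there is no such set.

Fix $g\in\G$, and choose $j$ such that $F=\{i:g(x_i)\neq g_j(x_i)\}$ has $\mu(F)\leq\eta$. The error set of $g_j$ is a union of cells. Hence
\[
|\bar L(g)-\widehat L_N(g)|\leq Z+\bar\mu(F)+\eta.
\]
Since $g_j$ is constant on a cell $C$, the set $F\cap C$ is the trace on $C$ of one of the two regions of $g$. So either $F\cap C$ is $r$-thin in $C$, or $\mu(C)<r\mu(F\cap C)$. The cells of the second kind have total $\mu$-mass at most $r\eta$, and total $\bar\mu$-mass at most $r\eta+Z$. It follows that
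\[
\Delta\leq\sum_CT_C+2Z+(r+1)\eta.
\]
By (A1) and (A2), Lemma \ref{lem:thin} applies to the restriction of $\bar\mu$ to a set attaining $T_C$. Since $\sum_C\mu(C)=1$, Minkowski's inequality gives
\[
\|\Delta\|_2\leq(K\alpha_{k,r})^{1/k}+M(r^2\omega+2\sqrt\omega)+(r+1)\eta.
\]
Take $\gamma_V=1/(2v+2)$ and $\eta=\omega^{\gamma_V}$, so that $M\sqrt\omega\leq c_V\eta$. \qed

\subsection*{From dense packings to sampling schemes}

Assume in this subsection that $\alpha_k>0$. For each large $r$, choose a population and a $(k,r)$-packing $\F_r$ of density $d_r\geq\alpha_k-1/r>0$. Thinness forces $N\geq r^2$. Let $\nu_r$ be the uniform distribution on a uniformly chosen block of $\F_r$.

No large part of the population can carry a packing much denser than $\F_r$. The next lemma deduces from this that the blocks are evenly spread.

\begin{lemma}\label{lem:spread}
As $r\to\infty$, $\ \sup_{A\subset\I_N}\E[(\nu_r(A)-\mu(A))^2]\to0$.
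\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$, and $r_0$ with $\alpha_{k,r_0}\leq(1+\varepsilon)\alpha_k$. For $k$ distinct units, the expected product of their $\nu_r$-masses is at most $1/(\#\F_r\,r^k)\leq1/(d_rN^k)$. If $\mu(A)\geq\varepsilon$ and $r\geq r_0/\varepsilon$, the trace on $A$ of any block is $r_0$-thin in $A$. For large $r$, Lemma \ref{lem:thin} then gives
\[
\|\nu_r(A)\|_2\leq(\alpha_{k,r_0}/d_r)^{1/k}\mu(A)+r_0^2/r\leq\mu(A)+2\varepsilon.
\]
A smaller set is contained in a set of measure between $\varepsilon$ and $2\varepsilon$. So $\|\nu_r(A)\|_2\leq\mu(A)+4\varepsilon$ for every $A$. Applied to the complement of $A$, this gives $\E\nu_r(A)\geq\mu(A)-4\varepsilon$. Expanding the square, we get $\E[(\nu_r(A)-\mu(A))^2]\leq16\varepsilon+16\varepsilon^2$.
\end{proof}

Call a distribution \textit{simple} if it has finite support and rational weights. A law $Q$ on $n$-tuples, $n\geq k$, is \textit{$(P,K)$-regular} if its two-dimensional marginals equal $P^{\otimes2}$ and its $k$-dimensional marginals are at most $KP^{\otimes k}$.

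\begin{lemma}\label{lem:plant}
Let $0<a<\alpha_k$. There is a $K_0\geq1$, depending on $a$ and $k$ only, such that for all $n\geq k$ and $\delta>0$ one can find:
\begin{itemize}
\item a simple distribution $P$ on $\X$;
\item a random pair $(\nu,h)$ with finitely many values, where $\nu$ is a simple distribution on $\X$ and $h$ is a region with $\nu(h)=1$ and $P(h)\leq\delta$;
\item a $(P,K_0)$-regular law $Q$ on $\X^n$ such that, for every $\varphi:\X^n\to[0,1]$,
\begin{equation}\label{eq:plant}
\int\varphi\,dQ\geq a\,\E\int\varphi\,d\nu^{\otimes n}-\delta.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We work with the units of the population of $\F_r$, and let $r\to\infty$ with $n$ and $a$ fixed. All the measures on $n$-tuples below are exchangeable.

\smallskip\noindent\textit{Step 1: approximate completion.} Let $\Lambda$ be the law of $n$ units drawn without replacement from a uniformly chosen block. It is within $o(1)$ of $\E\nu_r^{\otimes n}$ in total variation. Its $k$-dimensional density with respect to $\mu^{\otimes k}$ is at most $1/d_r\leq1/a$, and hence so is its two-dimensional density $w$. By Lemma \ref{lem:spread}, uniformly in $A$ and $A'$,
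\[
\int_{A\times A'}w\,d\mu^{\otimes2}=\E[\nu_r(A)\nu_r(A')]+o(1)=\mu(A)\mu(A')+o(1).
\]
Thus $W=(1-aw)/(1-a)$ takes its values in $[0,1/(1-a)]$ and satisfies the hypothesis of (T3).

Let $\Lambda'$ be the measure with density $\prod_{s<t\leq n}W(u_s,u_t)$. For $j\in\{2,k\}$, its $j$-dimensional density is $F_j\prod_{s<t\leq j}W(u_s,u_t)$, where $F_j(u_1,\ldots,u_j)$ is the integral of the remaining factors. Both $\int F_j$ and $\int F_j^2$ are integrals of the form in (T3). The graphs are the complete graph on $n$ vertices without the edges inside $\{1,\ldots,j\}$, and two copies of this graph glued along $\{1,\ldots,j\}$. Hence $F_j\to1$ in $L^2$.

Set $Q_0=a\Lambda+(1-a)\Lambda'$. Its densities in dimensions $2$ and $k$ satisfy
\[
p_2=aw+(1-aw)F_2,\qquad p_k\leq1+(1-a)^{-k^2}F_k.
\]
They are bounded uniformly in $r$, and $p_2\to1$ in $L^2$.

\smallskip\noindent\textit{Step 2: removing the surplus.} Put $K_1=1+2(1-a)^{-k^2}$. If $\eta\to0$ slowly enough, the sets $\{p_2>1+\eta\}$ and $\{p_k>K_1\}$ have measure $o(1)$. Delete from $Q_0$ every tuple that has a subtuple in one of these sets. This removes a mass $o(1)$, because $p_2$ and $p_k$ are bounded. Divide the result by $1+\eta$, and call it $Q_1$. Its $k$-dimensional density is at most $K_1$. Its two-dimensional density is $1-e$, where $0\leq e\leq1$ and $\tau=\int e\,d\mu^{\otimes2}\to0$.

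\smallskip\noindent\textit{Step 3: spreading the deficit.} Let $\I'=\{i:\int e(i,\cdot)\,d\mu\leq\sqrt\tau\}$, and let $\mu'$ be uniform on $\I'$. By Markov's inequality, $\mu(\I')\geq1-\sqrt\tau$. Replace each coordinate that falls outside $\I'$ by an independent draw from $\mu'$. This operation maps $\mu$ to $\mu'$. It maps $Q_1$ to a measure $Q_2$ within $o(1)$ of $Q_1$, since the one-dimensional marginals of $Q_1$ are at most $\mu$.

From now on, densities are taken with respect to powers of $\mu'$. The $k$-dimensional density of $Q_2$ is at most $K_1$. Its two-dimensional density is $1-e'$, where $0\leq e'\leq1$ is the density of the image of $e\,\mu^{\otimes2}$. The marginal of this image is at most $\sqrt\tau\,\mu|_{\I'}+\tau\mu'$. Therefore
\[
\rho(i):=\int e'(i,\cdot)\,d\mu'\leq2\sqrt\tau\qquad\text{for every }i\in\I'.
\]

\smallskip\noindent\textit{Step 4: filling the deficit.} We use a local correction, in the spirit of those used for fractional clique decompositions \cite{BKLMO}. The function
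\[
\Psi(u)=\sum_{s<t}e'(u_s,u_t)+(n-2)\sum_s\big(2\sqrt\tau-\rho(u_s)\big)
\]
is nonnegative and has integral $o(1)$. When $u_3,\ldots,u_n$ are integrated out, the terms in $\rho(u_1)$ and $\rho(u_2)$ cancel. What remains is $e'(u_1,u_2)+c$, for a constant $0\leq c=o(1)$. Hence
\[
Q=\frac{Q_2+\Psi\,\mu'^{\otimes n}}{1+c}
\]
has two-dimensional density exactly $1$. Its $k$-dimensional density is at most $K_1+\binom k2+o(1)$, so it is $(\mu',K_0)$-regular with $K_0=K_1+k^2$. Finally, $Q$ is within $o(1)$ of $Q_0$, and $Q_0\geq a\Lambda$.

Push $\mu'$, $\nu_r$ and $Q$ forward by $i\mapsto x_i$ to obtain $P$, $\nu$ and the required law. Let $h$ be a region witnessing the thinness of the chosen block, so that $P(h)\leq1/(r(1-\sqrt\tau))$. All the assertions hold for $r$ large enough.
\end{proof}

\begin{lemma}\label{lem:plan}
Let $P$ be a simple distribution on $\X\times\{-1,+1\}$, and let $(U_1,\ldots,U_n)$ have a $(P,K)$-regular law. Let $m\geq n$ be a common denominator of the weights of $P$. For all large $M$, there is a population of size $N=mM$ with empirical distribution $P$, and a SWOR-like scheme of size $n$ in $\R_k(2K,1/n)$, with the following property. The scheme is a mixture that gives weight at least $1-1/M$ to a scheme whose observations are distributed as the unordered list of the $U_s$.
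\end{lemma}

\begin{proof}
Split the atoms of $P$ into $m$ types of mass $1/m$, and give each type $M\geq n$ units. Assign to each $U_s$, independently, a uniform type among those that carry its value. The resulting sequence of types is regular for the uniform law, with the same $K$.

Let $R'$ be the scheme that draws from each type, by SWOR, as many units as the type has occurrences in this sequence. Let $R''$ draw $n$ types by SWOR, and then one uniform unit of each. Both have size $n$ and $\pi_i=n/N$. In both, $\pi_{i,j}$ depends only on whether $i$ and $j$ have the same type. For two units of the same type, it equals $n(n-1)/(m^2M(M-1))$ under $R'$ and $0$ under $R''$.

Take $\theta R'+(1-\theta)R''$ with $\theta=(N-m)/(N-1)\geq1-1/M$. Pairs of the same type then have the SWOR probability. So do the other pairs, because they share a common value and $\sum_{i\neq j}\pi_{i,j}=n(n-1)$. Finally, a set of $j\leq k$ units is included with probability at most $K(n/m)^j(M-k)^{-j}$ under $R'$, and at most $(n/N)^j$ under $R''$. This gives (A1) with constant $2K$ for large $M$.
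\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}

Clearly $D_n(\G)\leq D(\G,1/n)$. If $\G$ has finite VC dimension, Proposition \ref{prop:rate} gives $\limsup_{\omega\to0}D(\G,\omega)\leq\alpha_{2,r}$ for every $r$. Otherwise $\alpha_2=1$, and the bound $\Delta\leq\max(1,\bar\mu(\I_N))$ gives $\|\Delta\|_2\leq1+\sqrt\omega$. In both cases the upper limit is at most $\alpha_2$.

For the lower bound, let $0<a<\alpha_2$. Apply Lemma \ref{lem:plant}, label every point $+1$, and apply Lemma \ref{lem:plan}. By \eqref{eq:plant}, with probability at least $(1-1/M)(a-\delta)$, the whole sample lies in a region of mass at most $\delta$. That region or its complement is the error set of a member of $\G$, and $\bar\mu(\I_N)=1$. So $\Delta\geq1-\delta$ on this event. Letting $M\to\infty$, $\delta\to0$ and $a\to\alpha_2$ gives $D_n(\G)\geq\alpha_2$. \qed

\subsection*{Proof of Theorem \ref{thm:equiv}}

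If $\alpha_k=0$, then $\G$ has finite VC dimension, and Proposition \ref{prop:rate} gives (ii). Next, (ii) implies (iii), which implies (iv) and (v).

Suppose now that $\alpha_k>0$. Fix $0<a<\alpha_k$, a sample size $n\geq k$ and a learning rule, and take $P$, $(\nu,h)$ and $Q$ from Lemma \ref{lem:plant}. In each argument below, a simple distribution is chosen at random among finitely many. Conditionally on this choice, the observations form a regular sequence for that distribution, with constant at most $K_0^k$. Lemma \ref{lem:plan}, used with common values of $m$ and $M$, turns these into populations of one size and SWOR-like schemes in $\R_k(2K_0^k,1/n)$. The expected excess risks decrease by a factor $1-1/M$ at worst. It is therefore enough to prove lower bounds for the sequences.

\medskip\noindent\textit{Failure of (v).} Let $\G$ be symmetric. Take independent copies $(\nu_+,h_+)$ and $(\nu_-,h_-)$ of $(\nu,h)$, a sequence $U$ with law $Q$, and fair signs $\xi_1,\ldots,\xi_n$, all independent. For each sign $z$, define scenario $z$ as follows.
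\begin{itemize}
\item Features have distribution $(\nu_z+P)/2$. The label is $z$ on $h_z$ and $-z$ elsewhere. By symmetry this labelling belongs to $\G$, so there is no noise.
\item The $s$-th observed point is a fresh draw from $\nu_z$ if $\xi_s=z$, and is $U_s$ otherwise.
\end{itemize}
Given $(\nu_z,h_z)$, the observations are regular with constant $K_0$.

Consider also the \textit{ideal experiment}, in which observation $s$ is a fresh draw from $\nu_{\xi_s}$ with label $\xi_s$. It does not depend on $z$. In scenario $z$, all the $U_s$ have label $-z$, except with probability at most $n\delta$. If $f$ denotes the output of the rule, \eqref{eq:plant} therefore gives
\[
\E_z\,P\{f=z\}\geq a\,\E_{\rm ideal}\,P\{f=z\}-(n+1)\delta.
\]
The risk of $f$ in scenario $z$ is at least $(P\{f=z\}-\delta)/2$. Since $P\{f=+1\}+P\{f=-1\}=1$, the two expected risks add up to at least $a/2-(n+2)\delta$. As $\delta$ is arbitrary, the worst-case expected risk is at least $a/4$, for every $n\geq k$. So (v) fails. For $k=2$, letting $a\to\alpha_2$ proves the last assertion of the theorem.

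\medskip\noindent\textit{Failure of (iv).} If the VC dimension is infinite, take $2n$ shattered points with independent fair labels, and sample by SWOR. Every rule then has expected excess risk at least $1/4$. So assume that the VC dimension $V$ is finite, and that the rule is proper.

Exchanging the two labels if necessary, we may suppose that $h$ has the form $\{g=+1\}$ with probability at least $1/2$. Condition $(\nu,h)$ on this event. Then \eqref{eq:plant} holds with $a/2$ in place of $a$. Put $b=\lceil2/a\rceil$ and $\bar\nu=\E\nu$. Applying \eqref{eq:plant} to indicators of the first coordinate gives
\begin{equation}\label{eq:mean}
\bar\nu(A)\leq b\,(P(A)+\delta)\qquad\text{for all }A\subset\X.
\end{equation}
Let $(\nu_l,h_l)$, $1\leq l\leq L$, be independent copies of $(\nu,h)$. Drawing one point from each $\nu_l$ gives an i.i.d.\ sample from $\bar\nu$. By Jensen's inequality and (T2), we can fix $L$, depending on $V$ only, so that
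\begin{equation}\label{eq:vc}
\E\sup_{H}\Big(\frac1L\sum_{l=1}^L\nu_l(H)-\bar\nu(H)\Big)\leq\frac12,
\end{equation}
where $H$ ranges over the regions.

Let $U^{(1)},\ldots,U^{(L)}$ be independent sequences with law $Q$, independent of the pairs $(\nu_l,h_l)$, and put $T=2L-1+b$. In scenario $l$, observation $s$ chooses an independent uniform index $j\in\{1,\ldots,T\}$, and is
\begin{itemize}
\item a fresh draw from $\nu_l$ with label $+1$, if $j=l$;
\item the point $U^{(j)}_s$ with label $+1$, if $j\leq L$ and $j\neq l$;
\item a fresh draw from $P$ with label $-1$, if $j>L$.
\end{itemize}
Given $\nu_l$, the observations are regular with constant $K_0^k$ for the corresponding mixture. Under this mixture, a classifier with positive region $H$ has risk $(L-\nu_l(H)+bP(H))/T$. The choice $H=h_l$ gives at most $(L-1+b\delta)/T$. By \eqref{eq:mean}, the excess risk $\mathcal E_l(H)$ of a member of $\G$ satisfies
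\begin{equation}\label{eq:excess}
T\,\mathcal E_l(H)\geq1-2b\delta-\big(\nu_l(H)-\bar\nu(H)\big).
\end{equation}

In the ideal experiment, every index $j\leq L$ produces a fresh draw from $\nu_j$ with label $+1$, and the other indices act as before. This experiment does not depend on $l$. Let $\widehat H$ be the positive region of the output. The rule is proper, so $\mathcal E_l(\widehat H)\in[0,1]$. Applying \eqref{eq:plant} to each of the $L-1$ sequences $U^{(j)}$, $j\neq l$, in turn gives
\[
\E_l\,\mathcal E_l(\widehat H)\geq(a/2)^{L-1}\,\E_{\rm ideal}\,\mathcal E_l(\widehat H)-L\delta.
\]
Average over $l$, use \eqref{eq:excess} and \eqref{eq:vc}, and let $\delta\to0$. The worst-case expected excess risk is at least $(a/2)^{L-1}/(2T)$. This bound is positive and does not depend on $n$, so (iv) fails. \qed

\begin{thebibliography}{99}\small
\bibitem{AN} T.~M. Adams and A.~B. Nobel. Uniform approximation of Vapnik-Chervonenkis classes. \textit{Bernoulli}, 18, 2012.
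\bibitem{As} P.~Assouad. Densit\'e et dimension. \textit{Ann. Inst. Fourier}, 33, 1983.
\bibitem{BKLMO} B.~Barber, D.~K\"uhn, A.~Lo, R.~Montgomery and D.~Osthus. Fractional clique decompositions of dense graphs and hypergraphs. \textit{J. Combin. Theory Ser. B}, 127, 2017.
\bibitem{Be} J.~Beck. On the lattice property of the plane and some problems of Dirac, Motzkin and Erd\H{o}s in combinatorial geometry. \textit{Combinatorica}, 3, 1983.
\bibitem{BLR} H.~Boistard, H.~P. Lopuha\"a and A.~Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. \textit{Ann. Statist.}, 45, 2017.
\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \textit{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{BKMS} M.~Braverman, G.~Kol, S.~Moran and R.~R. Saxena. Near optimal distributed learning of halfspaces for two parties. In \textit{COLT}, 2021.
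\bibitem{Ch} M.~C. Chakrabarti. On the use of incidence matrices of designs in sampling from finite populations. \textit{J. Indian Statist. Assoc.}, 1, 1963.
\bibitem{CBP} S.~Cl\'emen\c{c}on, P.~Bertail and G.~Papa. Learning from survey training samples: rate bounds for Horvitz-Thompson risk minimizers. arXiv:1610.03316, 2016.
\bibitem{DGM} K.~Dutta, A.~Ghosh and S.~Moran. Uniform brackets, containers, and combinatorial Macbeath regions. In \textit{ITCS}, 2022.
\bibitem{FG} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. In \textit{ITCS}, 2017.
\bibitem{GR} M.~T. Goodrich and E.~A. Ramos. Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. \textit{Discrete Comput. Geom.}, 18, 1997.
\bibitem{HW} Q.~Han and J.~A. Wellner. Complex sampling designs: uniform limit theorems and applications. \textit{Ann. Statist.}, 49, 2021.
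\bibitem{Ha} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \textit{J. Combin. Theory Ser. A}, 69, 1995.
\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \textit{J. Amer. Statist. Assoc.}, 47, 1952.
\bibitem{Ka} J.~Kahn. A linear programming perspective on the Frankl-R\"odl-Pippenger theorem. \textit{Random Structures Algorithms}, 8, 1996.
\bibitem{Lo} L.~Lov\'asz. \textit{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{Ma} J.~Matou\v{s}ek. Bounded VC-dimension implies a fractional Helly theorem. \textit{Discrete Comput. Geom.}, 31, 2004.
\bibitem{Na} S.~Narayanan. Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910, 2018.
\bibitem{PT} S.~E. Payne and J.~A. Thas. \textit{Finite Generalized Quadrangles}. Second edition, European Mathematical Society, 2009.
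\bibitem{Po} I.~Popov. Comment on ``Complex sampling designs: uniform limit theorems and applications''. arXiv:2612.07735, 2026.
\bibitem{Ro} V.~R\"odl. On a packing and covering problem. \textit{European J. Combin.}, 6, 1985.
\bibitem{vH} R.~van Handel. The universal Glivenko-Cantelli property. \textit{Probab. Theory Related Fields}, 155, 2013.
\end{thebibliography}

\end{document}
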